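# The Price of Safety in Learned Traffic Engineering

Claude

*Autonomous unpublished manuscript*

**Abstract–** A routing learned from historical traffic can be excellent on typical demands and very poor on unexpected ones. Oblivious routing protects against all demands, but ignores the history. We determine how much of the benefit of learning survives when a worst-case guarantee is imposed. We show that every planar or minor-free network with $n$ nodes has a fixed linear *safety filter*. It makes any routing $\tilde O(n^{1/k})$-competitive, and raises its maximum link utilization by a factor of only $O(k)$ on every demand matrix. This tradeoff is optimal. For a single predicted matrix on a planar network, a polylogarithmic guarantee costs only a factor $1+\varepsilon$. On general networks, a single matrix admits the tradeoff $2k-1+\varepsilon$ versus $\tilde O(n^{1/k})$. Demand distributions instead exhibit a threshold: with $m$ links, a guarantee of $m^{1+\delta}$ costs a constant factor, while a guarantee of $m^{1-\delta}$ can cost an unbounded one.

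## 1 Introduction

In traffic engineering (TE), traffic is split across tunnels before the demands are known. Perry et al. [1] proposed DOTE, which trains a neural network to output splitting ratios that minimize the *expected* maximum link utilization (MLU). They argue that optimizing for the demand distribution is better than optimizing for a predicted demand matrix, and prove that an idealized version of DOTE converges to the best policy for that distribution.

This says nothing about demands outside the distribution, and adversarial search does find demands on which DOTE is far from optimal [4]. Oblivious routing has the opposite weakness. Räcke's routing [2] is within $O(\log n)$ of the optimum on every demand matrix, but may lose that factor on everyday traffic too.

A natural compromise, introduced by COPE [3], is to optimize for expected traffic subject to a bound on the worst case. Call a routing *$\rho$-safe* if, on every demand matrix, its MLU is at most $\rho$ times that of an oracle that knows the matrix. By what factor $\alpha$ can this requirement increase the best achievable expected MLU? We call this factor the *price of safety*. To our knowledge, the only previous general bound is the one implied by Räcke's theorem, $\alpha=O(\log n)$, which makes no use of the traffic data.

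We determine the tradeoff in four settings. Below, $\tilde O$ hides factors polylogarithmic in $n$, and $\varepsilon,\delta>0$ are constants. Traffic has *$T$ profiles* if the source-destination pairs form $T$ groups, with demands rising and falling together within each group.

| Network | Traffic | Achievable | Impossible in the worst case |
|---|---|---|---|
| Planar or minor-free | Any distribution | $\alpha=O(k)$, $\rho=\tilde O(n^{1/k})$ | $\alpha=o(\log n/\log\rho)$ |
| Planar | $T$ profiles | $\alpha=1+\varepsilon$, $\rho=\tilde O(T)$ | $\alpha=O(1)$, $\rho=T^{1-\delta}$ |
| General | One matrix | $\alpha=2k-1+\varepsilon$, $\rho=\tilde O(n^{1/k})$ | $\alpha=2k+1-\varepsilon$, $\rho=o(n^{1/k})$ |
| General | Any distribution | $\alpha=O(1)$, $\rho=m^{1+\delta}$ | $\alpha=O(1)$, $\rho=m^{1-\delta}$ |

The third lower bound is unconditional for $k=1,2,3,5$, and follows from Erdős's girth conjecture for other $k$. Everything else is unconditional.

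Two conclusions follow:

- **On minor-free networks, safety can be added to any learned routing at asymptotically optimal cost.** The filter depends only on the network and on $k$. It needs no knowledge of the traffic, the model, or the training procedure.
- **Safety is inherently more expensive for direct optimization than for demand prediction.** On planar networks, polylogarithmic safety costs $1+\varepsilon$ for a predicted matrix, and $\Theta(\log n/\log\log n)$ for a worst-case distribution.

## 2 Motivation and Key Insights

### 2.1 Why Blending Fails

One might send a fraction $\theta$ of each demand on the learned routing and the rest obliviously. The blend retains a fraction $\theta$ of the learned routing's worst-case ratio. Reducing that ratio from $n$ to $\sqrt n$ therefore forces $\theta\le 1/\sqrt n$, which discards almost everything that was learned. The tunnels themselves must be changed.

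### 2.2 One Matrix *vs.* a Distribution

Let two hubs be joined by $W$ disjoint two-link paths of unit capacity. Attach $W$ customers to the first hub by links of very large capacity. In each epoch one random customer $x$ is silent, and every other customer sends one unit to the second hub. In addition, the middle node of path $x$ sends one unit to each hub.

**What direct optimization finds.** Giving customer $x$ the path $x$ yields MLU 1 in every epoch, because local traffic appears exactly where a customer is silent.

**What safety requires.** A lone customer could send $W$ units, and the oracle would spread them over all paths. A $\rho$-safe routing thus keeps at most a fraction $\rho/W$ of each customer on its own path. The silent customer's path now receives at least $1-\rho/W$ units from the others in expectation, so the expected MLU is at least $2-\rho/W$.

If $x$ were known, the other customers could share the remaining paths evenly at no cost. The loss arises because spreading traffic destroys the correlation that learning exploited. Our lower bounds amplify this effect.

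### 2.3 Safety as a Question about Distances

As in Räcke's work, duality lets us fix arbitrary link lengths and bound the total length of the capacity that a routing needs. We obtain safety by giving the traffic near each node only a few places to go at each distance scale.

For a single matrix, the hubs of a distance oracle supply these places. For a distribution, a new tunnel must also *shadow* the original one, so that pairs that shared capacity continue to share it. Our filter projects the original tunnel onto sets of landmarks that become sparser with the distance from its endpoints. Each link pays for only $O(k)$ changes of resolution, whereas an oblivious tree pays at every scale.

## 3 Safe Direct Optimization

### 3.1 Modeling Safety

**Network and tunnels.** The network $G=(V,E,c)$ is connected and undirected, with $n\ge2$ nodes, $m$ links, and arbitrary positive capacities. A *tunnel* is any simple path. A *routing* $R$ assigns each pair $s\neq t$ a probability distribution over its tunnels. Logarithms are base 2.

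**Objective.** For a demand matrix $D\ge0$, let $\mathrm{load}(R,D)\in\mathbb R^E$ be the vector of link loads. Put
$$\mathcal L(R,D)=\max_e\frac{\mathrm{load}(R,D)_e}{c_e},\qquad \mathrm{OPT}(D)=\min_R\mathcal L(R,D).$$
The routing $R$ is *$\rho$-safe* if $\mathcal L(R,D)\le\rho\,\mathrm{OPT}(D)$ for all $D$. The *price of $\rho$-safety* for a demand distribution is
$$\frac{\min_{R\ \rho\text{-safe}}\mathbb E\,\mathcal L(R,D)}{\min_R\mathbb E\,\mathcal L(R,D)}.$$

**Histories.** Our upper bounds compare two routings matrix by matrix. They therefore apply to whichever routing a policy selects after a given history. Our lower bounds also cover history-dependent and randomized policies when demands are i.i.d. By convexity, the average of the safe routings that such a policy selects is safe and has no larger expected MLU.

**Decomposable networks.** A network is *$\beta$-decomposable*, for $\beta\geq1$, if the following holds for all positive link lengths and all $\Delta>0$. There is a random partition of $V$ into clusters of diameter at most $\Delta$, in the shortest-path metric, that splits each ball of radius $x$ with probability at most $\beta x/\Delta$. Planar networks have $\beta=O(1)$ [13]. Networks with no $K_h$ minor have $\beta=O(\log h)$ [14].

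### 3.2 Safety Filters

A *filter* $F$ maps each tunnel to a distribution over tunnels with the same endpoints. Applying it to every tunnel of $R$ gives a routing $F(R)$. We call $F$ an *$(\alpha,\rho)$-filter* if, for **every** routing $R$ and **every** demand matrix $D$,
$$\mathcal L(F(R),D)\le\min\{\alpha\,\mathcal L(R,D),\ \rho\,\mathrm{OPT}(D)\}.$$
The price of $\rho$-safety is then at most $\alpha$ for every distribution.

**Theorem 1.** *For every integer $1\le k\le\log n$, every $\beta$-decomposable network has an $\big(O(\beta k),\,O(\beta n^{1/k}\log^5n)\big)$-filter.*

**Theorem 2.** *For every integer $1\le k\le\log n$, every network has an $\big(O(k^2),\,O(kmn^{1/k})\big)$-filter.*

Both are proved in Appendix B.

### 3.3 Predicted and Low-Dimensional Traffic

A *cone with $T$ profiles* is a set $\{\sum_{i=1}^Tz_i\mu^i:z\ge0\}$, where the $\mu^i$ are nonzero demand matrices with disjoint supports. A single predicted matrix corresponds to $T=1$.

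**Theorem 3.** *Let $R$ be a routing, $\mathcal K$ a cone with $T$ profiles, and $\varepsilon\in(0,1]$. There is a $\rho$-safe routing $R'$ with $\mathcal L(R',D)\le\alpha\,\mathcal L(R,D)$ for all $D\in\mathcal K$, where:*

*(a) on any network and for any integer $k\ge1$, one can take $\alpha=(1+\varepsilon)(2k-1)$ and $\rho=O(\varepsilon^{-3}Tk^2n^{1/k}\log^2n)$;*

*(b) on a planar network, one can take $\alpha=1+\varepsilon$ and $\rho=O(\varepsilon^{-4}T\log^3n)$.*

*If $\mathcal K$ is instead the set of demand matrices in a linear space of dimension $r$, the same holds with $T=(O(r/\varepsilon))^r$.*

Appendix C contains the proof. The last statement covers convex combinations of $r$ past matrices, as used in COPE. Measured backbone traffic is also known to be approximately low-dimensional [15].

### 3.4 Realizing the Guarantees

Given a finite list of input tunnels, a filter with the stated guarantees on that list can be found in polynomial time. Use one unit flow per input tunnel as the variables. For each link, the largest load over all inputs with $\mathcal L(R,D)\le1$ is the value of a linear program, and so is the largest load over all inputs with $\mathrm{OPT}(D)\le1$. These programs give a separation oracle, as in [5]. The routing of Theorem 3 can be found in the same way.

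The filter is computed once per network. Since it is linear, it can serve as the last layer of a model such as DOTE. The loss remains convex in the splitting ratios, and the output is safe whatever the model's weights are.

## 4 Matching Lower Bounds

The results of this section are proved in Appendix D.

**Theorem 4.** *For every $\rho\ge2$ and integer $k\ge1$, there is a planar, $K_4$-minor-free network with $\rho^{O(k)}$ nodes and a demand distribution for which the price of $\rho$-safety is at least $k/8$. The distribution is supported on $(O(\log\rho))^k$ matrices, which lie in a cone with $\rho\,(O(\log\rho))^k$ profiles.*

Taking $k$ proportional to $\log n/\log\rho$ in Theorems 1 and 4 gives the following.

**Corollary 5.** *For $n$ large and $\rho\ge\log^6n$, the worst-case price of $\rho$-safety on $n$-node planar networks is*
$$\Theta\!\left(1+\frac{\log n}{\log\rho}\right).$$
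*The same holds for $K_h$-minor-free networks, for each fixed $h\ge4$.*

With $k$ constant, Theorem 4 also limits improvements to Theorem 3. Any constant price $\alpha$ requires $\rho\ge T^{1-o(1)}$ and $\rho\ge\exp(r^{\Omega(1/\alpha)})$ in the worst case.

**Theorem 6.** *Consider a network with unit capacities and girth at least $2k+2$. Let $\mu$ place one unit of demand between the ends of each link, so that $\mathrm{OPT}(\mu)=1$. Every $\rho$-safe routing with $\mathcal L(R,\mu)\le2k+1-\varepsilon$ has $\rho\ge\varepsilon m/(2kn)$.*

Erdős's girth conjecture asserts that such networks exist with $m=\Omega(n^{1+1/k})$. This is known for $k=1,2,3,5$ (see [7]).

**Theorem 7.** *For every $\delta\in(0,1)$, there are arbitrarily large networks with $m=O(n\log^2n)$, and demand distributions on them, for which the price of $m^{1-\delta}$-safety is $\Omega\big(\sqrt{\delta\log n/\log\log n}\big)$.*

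Routing along a maximum-capacity spanning tree is already $m$-safe. On general networks, therefore, no polynomial improvement on this elementary guarantee is available at a constant price.

## 5 Limitations and Future Research

**General networks below the threshold.** For $\rho=m^{1-\delta}$, the worst-case price lies between $(\log n)^{1/2-o(1)}$ and $O(\log n)$. We locate the threshold, but not the growth rate below it.

**Tunnel budgets and constants.** Our routings may use new tunnels, and we do not bound their number or latency. We have not optimized constants or evaluated the constructions on traffic traces.

**Other models.** For full-duplex links with equal capacities in both directions, the MLU changes by a factor of at most 2, and hence so do $\alpha$ and $\rho$. General directed networks, link failures, and throughput objectives remain open.

## 6 Related Work

**Robust and learned TE.** The best oblivious routing of a given network can be computed by linear programming [5, 6]. COPE [3] uses the oblivious ratio as a constraint and evaluates the result empirically. Our theorems bound what that constraint costs. Zhang et al. [16] balance average and worst-case cost over a given set of matrices. FIGRET [17] adds a robustness penalty to DOTE-style training. Bansal et al. [18] compete online with the best fixed routing, which is a guarantee on average over time. Our question is an instance of the consistency-robustness tradeoff for algorithms with predictions [19].

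**Oblivious routing with a second objective.** Hop-constrained oblivious routing [20, 21] controls congestion together with path length. Our second objective is congestion relative to an arbitrary reference routing.

**Techniques.** The passage from lengths to capacities is due to Räcke [2]. We use the landmarks of Thorup and Zwick [7], Thorup's planar portals [8], and the random partitions of [9, 10, 12]. Lemma 3 is a known retraction result [10, 11]. The nested network in Theorem 4 follows the pattern of lower bounds for online and semi-oblivious routing [22, 23]. There, no static routing is good, whereas we need a good static routing that cannot be made safe. The contrast between short and long routes in Theorem 7 is inspired by the expander examples in [10, 24, 25].

## 7 Conclusion

Learned routing and worst-case guarantees can be combined, at a cost that depends on both the topology and the traffic. On planar networks, safety is nearly free for a predicted matrix. For arbitrary distributions on minor-free networks, one traffic-independent filter achieves the optimal tradeoff.

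# Appendix

## A From Lengths to Capacities

Given positive link lengths $\ell$, let $d$ be the shortest-path metric and $B(v,x)$ the closed ball of radius $x$ around $v$. Write $\ell(p)$ for the length of a tunnel, and put $\mathrm{Vol}=\ell\cdot c$. Summing lengths over an optimal routing gives
$$\mathrm{OPT}(D)\le1\quad\Longrightarrow\quad\sum_{s,t}D_{st}\,d(s,t)\le\mathrm{Vol}.\tag{1}$$

Fix a shortest path between every two nodes, and call it the *hop* between them. Our constructions produce walks, which we turn into tunnels by erasing loops. The tunnel uses a link at most once, and only if the walk does.

**Lemma 1.** *Let $\mathcal C\subseteq\mathbb R_+^E\times\mathbb R_+^E$ be convex, and let $\alpha,\rho>0$. Suppose that for every $\ell>0$, some $(a,b)\in\mathcal C$ has $\ell\cdot a\le\alpha\mathrm{Vol}$ and $\ell\cdot b\le\rho\mathrm{Vol}$. Then for each $\varepsilon\in(0,1]$, some $(a,b)\in\mathcal C$ has $a\le(1+2\varepsilon)\alpha c$ and $b\le(3\rho/\varepsilon)c$.*

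*Proof.* Otherwise, a separating hyperplane gives $\ell_1,\ell_2\ge0$, not both zero, such that every $(a,b)\in\mathcal C$ satisfies
$$\ell_1\cdot a+\ell_2\cdot b\ge(1+2\varepsilon)\alpha\,\ell_1\cdot c+(3\rho/\varepsilon)\,\ell_2\cdot c.$$
Choose a positive $\ell\ge\ell_1/(\ell_1\cdot c)+\varepsilon\ell_2/(\ell_2\cdot c)$ with $\ell\cdot c\le1+1.5\varepsilon$, omitting a term if its vector is zero. The pair promised for this $\ell$ has $\ell_1\cdot a\le(1+1.5\varepsilon)\alpha\,\ell_1\cdot c$ and $\ell_2\cdot b\le(2.5\rho/\varepsilon)\,\ell_2\cdot c$. This is a contradiction. ∎

## B Constructing Safety Filters

### B.1 General tools

A filter has *envelopes* $(a,b)$ if

- $\mathrm{load}(F(R),D)\le a$ whenever $\mathcal L(R,D)\le1$, and
- $\mathrm{load}(F(R),D)\le b$ whenever $\mathrm{OPT}(D)\le1$.

Mixing filters mixes their envelopes. By Lemma 1 and scaling, it suffices to construct, for each $\ell$, a filter with $\ell\cdot a=O(\alpha)\mathrm{Vol}$ and $\ell\cdot b=O(\rho)\mathrm{Vol}$. Fix $\ell$ from now on.

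For a random set of links $\Gamma$, let $U[\Gamma]\in\mathbb R_+^E$ list the probability that each link belongs to $\Gamma$. Thus $\ell\cdot U[\Gamma]$ is its expected length. Suppose that nonnegative vectors $a^e,b^e$, indexed by links $e$, satisfy
$$U[F(p)]\le\sum_{e\in p}a^e\qquad\text{and}\qquad U[F(p)]\le\sum_{e\in p^*}b^e\tag{2}$$
for all tunnels $p,p^*$ with the same endpoints. Then $a=\sum_ec_ea^e$ and $b=\sum_ec_eb^e$ are envelopes. For $a$, sum the first inequality over the flow of $R$. For $b$, average the second over $p$ drawn from $R$, and sum it over the tunnels $p^*$ of an optimal flow.

Put $\nu=\lceil(\log n)/k\rceil$ and $\tau=2^\nu\le2n^{1/k}$. For $i\in\mathbb Z$, define
$$w_i(e)=\begin{cases}\min(\ell_e,2^i)&\text{if }\ell_e\ge2^i/(8n\tau),\\0&\text{otherwise.}\end{cases}$$
The terms with $2^i\le\ell_e$ sum to at most $2\ell_e$. The other nonzero terms equal $\ell_e$ and occupy $O(\log n)$ consecutive indices. Hence, for every $i'$,
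$$\sum_iw_i(e)=O(\log n)\,\ell_e,\qquad\sum_{i\equiv i'\ (\mathrm{mod}\ \nu)}w_i(e)=O(k)\,\ell_e.\tag{3}$$

Measure arclength along a tunnel $p$ from one of its ends $o$. Let $I=(x_1,x_2]$ satisfy $0\le x_1<x_2\le\min(\ell(p),2^i)$ and $|I|\ge2^i/(4\tau)$. To *sample $I$ at scale $i$*, choose a uniform point of $I$ among those on links with $w_i>0$. Return its link $e$ and the end $v$ of $e$ that comes first from $o$.

**Lemma 2.** *The sample satisfies $d(o,v)\le x_2$, and each outcome $(e,v)$ has probability at most $2w_i(e)/|I|$.*

*Proof.* The links of $p$ with $w_i=0$ have total length less than $2^i/(8\tau)\le|I|/2$. Any other link $e$ covers at most $w_i(e)$ of $I$. Finally, $v$ precedes the chosen point. ∎

**Lemma 3** ([10, 11]). *In a $\beta$-decomposable network, every nonempty $A\subseteq V$ admits a random map $\varphi:V\to A$ such that $d(v,\varphi(v))\le5\,d(v,A)$ always, and $\mathbb E\,d(\varphi(u),\varphi(v))=O(\beta)\,d(u,v)$ for all $u,v$.*

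*Proof.* Write $r(v)=d(v,A)$. Independently draw a uniform $\theta\in[0,1)$ and, for each $i$, a partition with $\Delta=2^i$. Let $\varphi$ fix $A$. For $v\notin A$, put $i(v)=\lceil\log r(v)+\theta\rceil$, and map $v$ to the point of $A$ nearest to the cluster of $v$ in partition $i(v)$. Break ties consistently. Since $r(v)\le2^{i(v)}<4r(v)$, the first claim follows.

Let $x=d(u,v)$ and assume $r(u)\le r(v)$. We always have $d(\varphi(u),\varphi(v))\le x+10r(v)$, which suffices if $r(v)\le2x$. Otherwise, $i(u)\ne i(v)$ with probability at most $\log(r(v)/r(u))\le3x/r(v)$. The indices agree but the clusters differ with probability at most $\beta x/r(v)$. In all remaining cases $\varphi(u)=\varphi(v)$. ∎

### B.2 Proof of Theorem 2

We use Lemma 3.1 of [12]. For each $\Delta$, every finite metric has a random partition of diameter at most $\Delta$ that splits $B(s,x)$, for $x\le\Delta/8$, with probability at most
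$$\frac{16x}{\Delta}\ln\frac{|B(s,\Delta)|}{|B(s,\Delta/8)|}.$$
Let $P_i$ be this partition for $\Delta_i=200k\,2^i$. Choose a center in each cluster, and let $z_i(v)$ be the center of the cluster containing $v$.

Consider an $s$–$t$ tunnel $p$, and let $i_0$ be least with $2^{i_0}\ge d(s,t)$. If $\ell(p)\le\tau2^{i_0}$, keep $p$. Otherwise, draw $i$ uniformly from $\{i_0,\dots,i_0+\nu-1\}$ and then draw $P_i$. The logarithms above telescope, so $B(s,2^{i+1})$ is split with probability at most
$$\frac{32}{200k}\cdot\frac{3\ln n}{\nu}<\frac12.$$
Condition $(i,P_i)$ on this ball not being split. This increases any probability by a factor of at most 2.

Sample $(0,2^{i-1}]$ at scale $i$ from each end of $p$, obtaining nodes $u$ and $u'$. Both lie in $B(s,2^{i+1})$, so $z_i(u)=z_i(u')$. The new walk follows $p$ from $s$ to $u$, hops to this center, hops to $u'$, and follows $p$ to $t$.

By Lemma 2, the first inequality of (2) holds with
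$$a^e=\mathbf 1_e+\sum_{v\in e}\sum_i\frac2\nu\cdot\frac{4w_i(e)}{2^i}\,U[\text{hop from }v\text{ to }z_i(v)].$$
By (3), $\ell\cdot a^e=O(1+k\log n/\nu)\,\ell_e=O(k^2)\,\ell_e$.

Every output tunnel has length at most $K\,d(s,t)$, where $K=O(k\tau)$. A link $e$ is therefore used only by pairs at distance at least $\ell_e/K$. By (1), $b_e=K\,\mathrm{Vol}/\ell_e$ defines a second envelope. It satisfies $\ell\cdot b=Km\,\mathrm{Vol}$. ∎

### B.3 Proof of Theorem 1

**Landmarks.** Thorup and Zwick [7] give sets $V=A_0\supseteq A_1\supseteq\dots\supseteq A_k=\emptyset$ with the following property. Put $r_j(v)=d(v,A_j)$, which is infinite if $A_j$ is empty. Then every *bunch*
$$S(v)=\bigcup_{j<k}\{y\in A_j:d(v,y)<r_{j+1}(v)\}$$
has size $O(kn^{1/k}\log n)$.

For each nonempty $A_j$, draw a map $\varphi_j$ from Lemma 3. Let $P_i$ be a random partition from the definition of decomposability, with $\Delta=\beta2^{i+2}$. It splits a given ball of radius $2^{i+1}$ with probability at most $1/2$. Let $z_i(v)$ be a center chosen in the cluster of $v$. All these random objects are independent.

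**Segments.** Fix an $s$–$t$ tunnel $p$. Let $i^*$ be the smaller of

- the least multiple $i$ of $\nu$ with $2^i\ge d(s,t)$, and
- the least integer $i$ with $2^i\ge\ell(p)$.

Then
$$2^{i^*}/\tau<d(s,t)\le2^{i^*},\qquad\ell(p)>2^{i^*-1}.\tag{4}$$

For each $i<i^*$, sample $(2^{i-2},2^{i-1}]$ at scale $i$ from each end of $p$, independently of everything else. Call the resulting nodes $u_i$ (from $s$) and $u_i'$ (from $t$) the *junctions of index $i$*. By (4), they appear along $p$ in the order
$$\dots,u_{i^*-2},u_{i^*-1},u'_{i^*-1},u'_{i^*-2},\dots,$$
possibly with repetitions. They divide $p$ into segments, each with a *scale* and an *anchor*:

- The segment from $u_{i-1}$ to $u_i$ has scale $i$ and anchor $s$.
- The segment from $u_i'$ to $u'_{i-1}$ has scale $i$ and anchor $t$.
- The middle segment has scale $i^*$ and anchor $s$.

A segment of scale $i$ and anchor $o$ is *collapsed* if $\nu\mid i$, or if $4\cdot2^i<r_j(o)\le128\cdot2^i$ for some $j$. Otherwise there is a unique $j$ with $r_j(o)\le4\cdot2^i$ and $r_{j+1}(o)>128\cdot2^i$, and the segment is *traced at level $j$*.

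Both ends of every segment lie in $B(o,2^{i+1})$. A traced segment lies entirely in this ball. For the middle segment this holds because $\nu\nmid i^*$ implies $\ell(p)\le2^{i^*}$.

**The filter.** Transform the segments as follows.

- For a segment traced at level $j$, apply $\varphi_j$ to its nodes and join consecutive images by *tracing hops*.
- For a collapsed segment, draw an independent copy of $P_i$ conditioned on not splitting $B(o,2^{i+1})$. Map the entire segment to the center of the cluster containing this ball.
- Each junction now has two images, one from each adjacent segment. Join them by a *junction hop*.

At all sufficiently small scales, a segment consists of its anchor alone and is mapped to it. We therefore obtain a finite $s$–$t$ walk, which defines $F(p)$.

An event that concerns two adjacent segments involves at most two conditioned partitions. Its probability is thus at most 4 times its probability under the unconditioned partitions. In the definitions of $a^e$ and $b^e$ below, all partitions are unconditioned.

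**Lemma 4.** *Consider a segment of scale $i$ and anchor $o$, and any $v\in B(o,2^{i+1})$.*

*(i) If the segment is collapsed, its image is $z_i(v)$ in its copy of $P_i$. Moreover, either $\nu\mid i$, or $2\cdot2^i<r_j(v)\le130\cdot2^i$ for some $j$.*

*(ii) If it is traced at level $j$, then $r_j(v)\le6\cdot2^i$ and $r_{j+1}(v)>126\cdot2^i$. All its images lie in $S(v)\cap B(v,34\cdot2^i)$.*

*Proof.* The first assertion holds because the ball is not split. The bounds on $r_j(v)$ and $r_{j+1}(v)$ hold because these functions are 1-Lipschitz. A node $x$ of a traced segment also has $r_j(x)\le6\cdot2^i$. Hence
$$d(v,\varphi_j(x))\le d(v,x)+5r_j(x)\le34\cdot2^i<r_{j+1}(v),$$
and so $\varphi_j(x)\in S(v)$. ∎

**The first envelope.** Put $J(v,i)=\max\{j:r_j(v)\le16\cdot2^i\}$. Consider a junction $v$ of index $i$. Its adjacent segments have scales $i$ and $i+1$. By Lemma 4(ii), either of them, if traced, has level $J(v,i)$. In particular, the junction hop is empty if both are traced.

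Call $i$ *special for $v$* if $\nu\mid i$, or $\nu\mid i+1$, or $2\cdot2^i<r_j(v)\le260\cdot2^i$ for some $j$. By Lemma 4(i), the junction hop can be nonempty only if $i$ is special for $v$. Each $j$ accounts for at most eight indices, so (3) gives
$$\sum_{i\text{ special for }v}w_i(e)=O(k)\,\ell_e.\tag{5}$$

Let $\Gamma(v,i)$ be the union of the hops among the three nodes $z_i(v)$, $z_{i+1}(v)$ and $\varphi_{J(v,i)}(v)$. It contains the junction hop and has length $O(\beta2^i)$. By Lemma 2, a given $(e,v)$ is sampled at index $i$ with probability at most $8w_i(e)/2^i$. The first inequality of (2) therefore holds, for $e=\{x,y\}$, with
$$a^e=\sum_{j:A_j\neq\emptyset}U[\text{hop from }\varphi_j(x)\text{ to }\varphi_j(y)]+\sum_{v\in e}\ \sum_{i\text{ special for }v}\frac{32\,w_i(e)}{2^i}\,U[\Gamma(v,i)].$$
Lemma 3 and (5) give $\ell\cdot a^e=O(\beta k)\,\ell_e$. Hence $\ell\cdot a=O(\beta k)\mathrm{Vol}$.

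**The second envelope.** Assign to each segment its tracing hops and its junction hop to the adjacent segment of larger scale, if there is one. Every hop is assigned to some segment. Let $\Gamma'(v,i)$ be the union of all hops among the nodes of
$$\{z_i(v),z_{i+1}(v)\}\cup\big(S(v)\cap B(v,68\cdot2^i)\big).$$
Its length is $O(\beta2^i\,k^2n^{2/k}\log^2n)$, and it is empty for all sufficiently small $i$.

Consider a segment of scale $i$ and anchor $o$, and any $v\in B(o,2^i)$. The anchor $o'$ of the adjacent segment of scale $i+1$ satisfies $d(o,o')\le2^{i+1}$. Indeed, either $o'=o$, or $i+1=i^*$ and (4) applies. Thus $v\in B(o',2^{i+2})$, and Lemma 4 applies to both segments. It follows that $\Gamma'(v,i)$ contains every hop assigned to our segment.

Now let $p^*$ be *any* $s$–$t$ tunnel. By (4), $\ell(p^*)>2^i/\tau$. We may therefore choose $v$ by sampling $(0,2^i/\tau]$ at scale $i$ along $p^*$, starting from $o$. Each $(e,v)$ is chosen with probability at most $2\tau w_i(e)/2^i$.

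There is at most one segment for each scale and anchor, and the outcome $(e,v)$ determines the end of $p^*$ from which it was sampled. Summing over segments proves the second inequality of (2) with
$$b^e=\sum_{v\in e}\sum_i\frac{8\tau\,w_i(e)}{2^i}\,U[\Gamma'(v,i)].$$
By (3) and $k\le\log n$, we have $\ell\cdot b^e=O(\beta n^{3/k}\log^5n)\,\ell_e$.

We have obtained an $(O(\beta k),O(\beta n^{3/k}\log^5n))$-filter. Replacing $k$ by $\min(3k,\lfloor\log n\rfloor)$ proves the theorem. ∎

## C Predicted and Low-Dimensional Traffic

### C.1 One matrix

Say that a graph has *$(\sigma,H)$-hubs* if, for every $\ell>0$, each node can be given at most $H$ nodes as hubs so that any $u,v$ share a hub $y$ with $d(u,y)+d(y,v)\le\sigma\,d(u,v)$.

Every graph has $(2k-1,\,O(kn^{1/k}\log n))$-hubs [7]. For planar graphs, Thorup [8] gives a family of shortest paths and assigns each node $O(\varepsilon^{-1}\log n)$ portals on them. Any $u,v$ have portals $x,y$ on a common path with $d(u,x)+d(x,y)+d(y,v)\le(1+\varepsilon)d(u,v)$. Build a balanced binary search tree on the nodes of each path, and take the portals of a node and all their ancestors as its hubs. The lowest common ancestor of $x$ and $y$ lies between them on the path. Planar graphs thus have $(1+\varepsilon,\,O(\varepsilon^{-1}\log^2n))$-hubs.

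**Lemma 5.** *Suppose the graph has $(\sigma,H)$-hubs and $\mathrm{OPT}(\mu)\le1$. There is a $\rho_0$-safe routing with MLU at most $\alpha_0$ on $\mu$, where $\alpha_0=(1+O(\varepsilon))\sigma$ and $\rho_0=O(\varepsilon^{-2}\sigma H\log n)$.*

*Proof.* Let $\mathcal C$ be the convex set of pairs $(a,b)$ for which some routing has load at most $a$ on $\mu$, and load at most $b$ on every $D$ with $\mathrm{OPT}(D)\le1$.

Fix $\ell$. By [9], there are nested partitions $(P_i)_{i\in\mathbb Z}$, with clusters of diameter at most $2^i$, such that
$$\sum_i2^i\sum_{C\in P_i}c(\partial C)=O(\log n)\mathrm{Vol}.\tag{6}$$
Here $c(\partial C)$ is the total capacity of the links leaving $C$. Choose a center in each cluster.

For a pair $s,t$ at distance $x$, let $j$ be largest with $2^j\le\varepsilon x/2$. From each endpoint, hop through the centers of its clusters up to level $j$. Join the two final centers through a shared hub as above. Each ascent has length at most $\varepsilon x$, and the final centers are at distance at most $(1+\varepsilon)x$. The walk thus has length at most $(1+3\varepsilon)\sigma x$. By (1), the load $a$ on $\mu$ satisfies $\ell\cdot a\le(1+3\varepsilon)\sigma\mathrm{Vol}$.

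Define the *exits* of $C\in P_i$ to be the hop from its center to its parent's center, and the hops from its center to those of the center's hubs within distance $8\sigma2^i/\varepsilon$. Since $2^j<x<4\cdot2^j/\varepsilon$, every hop of the walk is an exit of a cluster that contains exactly one of $s,t$.

If $\mathrm{OPT}(D)\le1$, the total demand separated by $C$ is at most $c(\partial C)$. We therefore obtain a valid $b$ by reserving $c(\partial C)$ along each exit of each $C$. The exits of $C\in P_i$ have total length $O(\sigma H2^i/\varepsilon)$. By (6), $\ell\cdot b=O(\varepsilon^{-1}\sigma H\log n)\mathrm{Vol}$. Lemma 1 completes the proof. ∎

### C.2 Proof of Theorem 3

**Profiles.** Let $y^i=\mathrm{load}(R,\mu^i)$ and $Z=\{z\ge0:\sum_iz_iy^i\le c\}$. Let $z^*$ maximize $\sum_i\ln z_i$ over the compact convex set $Z$. First-order optimality gives $\sum_iz_i/z_i^*\le T$ for every $z\in Z$.

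Give profile $i$ its own capacities
$$c^i=z_i^*y^i+(\varepsilon/T)\,c.$$
Then $\sum_ic^i\le(1+\varepsilon)c$, and $z_i^*\mu^i$ can be routed within $c^i$. Apply Lemma 5 to this demand and these capacities, obtaining a routing $R_i$. Partition all pairs into $T$ classes, with class $i$ containing the support of $\mu^i$. Let $R'$ route class $i$ by $R_i$.

For $z\in Z$,
$$\mathrm{load}\Big(R',\sum_iz_i\mu^i\Big)\le\alpha_0\sum_i\frac{z_i}{z_i^*}c^i\le\alpha_0(1+\varepsilon)c.$$
By scaling, $\mathcal L(R',D)\le\alpha_0(1+\varepsilon)\mathcal L(R,D)$ throughout $\mathcal K$.

For safety, suppose $\mathrm{OPT}(D)\le1$. Under capacities $c^i$, the class-$i$ part of $D$ has optimal MLU at most $T/\varepsilon$. Its load under $R_i$ is thus at most $(\rho_0T/\varepsilon)c^i$. Summing over $i$ shows that $R'$ is $(2\rho_0T/\varepsilon)$-safe. Substituting the hub bounds and rescaling $\varepsilon$ proves (a) and (b).

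**Dimension $r$.** Let $K=\{D\in\mathcal K:\mathcal L(R,D)\le1\}$, which we may assume is not $\{0\}$. It is compact and convex, of dimension at most $r$. Its centroid $\mu$ satisfies the classical inclusion $K-\mu\subseteq-r(K-\mu)$. Since all matrices in $K$ are nonnegative, this gives $D\le(r+1)\mu$ for all $D\in K$.

For $\mu_{st}>0$, consider the linear functional $D\mapsto D_{st}/\mu_{st}$ on the span of $K$. Its norm $\sup_K|\cdot|$ is at most $r+1$. By the standard volume bound, these functionals can be divided into $T\le(1+2(r+1)/\varepsilon)^r$ classes of diameter at most $2\varepsilon$. Let $\mu^i$ be the restriction of $\mu$ to class $i$, and construct $R'$ for these profiles.

Given $D\in K$, let $z_i$ be the minimum of $D_{st}/\mu_{st}$ over class $i$. Then
$$\sum_iz_i\mu^i\le D\le D^+:=\sum_i(z_i+2\varepsilon)\mu^i.$$
Hence $\mathcal L(R,D^+)\le1+2\varepsilon$, and
$$\mathcal L(R',D)\le\mathcal L(R',D^+)\le\alpha_0(1+\varepsilon)(1+2\varepsilon).$$
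Rescaling $\varepsilon$ finishes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

Put $W=\lceil2\rho\rceil$. Choose words $g(1),\dots,g(2W)\in\{0,1\}^q$, with $q=O(\log W)$, any two of which differ in at least $q/4$ positions. Random words have this property with positive probability.

**Network.** A *branch* of level 0 is a path of two unit-capacity links. A branch of level $i\ge1$ has two ends, a midpoint, and $2W$ numbered *children* of level $i-1$. The midpoint is joined to each end by $W$ of the children in parallel. A level-$i$ branch has $W^i$ links at each end, and it can carry $W^i$ units from end to end.

Start with one branch of level $k$. For each branch $Y$ of level $i\ge1$ within it, each child $x$ of $Y$, and each $\zeta\in[q]^{k-i}$, attach a leaf to the midpoint of $Y$ by a link of capacity $W^k$. The pair $(Y,x,\zeta)$ sends from this leaf to the far end of child $x$. The network is planar and $K_4$-minor-free, with $O((2Wq)^k)=\rho^{O(k)}$ nodes.

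**Demands.** Independently choose uniform $x_i\in[2W]$ and $z_i\in[q]$ for $i=1,\dots,k$, and put $\sigma_i=g(x_i)_{z_i}$. Call the top branch *open*. Child $x$ of an open level-$i$ branch is open if $g(x)_{z_i}=\sigma_i$, and is *filled* otherwise.

For each filled child $x$ of an open level-$i$ branch $Y$, give the pair $(Y,x,(z_{i+1},\dots,z_k))$ demand $W^{i-1}$. All other demands are zero.

The matrix depends only on $(z,\sigma)$, so there are at most $(2q)^k$ matrices. As a function of $(z,\sigma)$, the demand of $(Y,x,\zeta)$ is determined by $i$, $x$, $\zeta$, and the $k-i$ bits that make $Y$ open under $\zeta$. There are thus at most $\sum_i2W(2q)^{k-i}\le2W(2q)^k$ profiles.

Filled branches share no links. Spreading each pair evenly over its own child therefore always gives MLU at most 1.

**Safe routings.** The indices $x_k,\dots,x_1$ select a chain of open branches $Y_k\supset\dots\supset Y_0$. We show that, under any $\rho$-safe routing, each level contributes at least $1/8$ to the expected load on the links of $Y_0$.

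Fix $i$, and condition on $x_j,z_j$ for all $j>i$. This determines $Y_i$ and one relevant pair for each of its children. A tunnel of such a pair reaches the midpoint of $Y_i$ and must then traverse some child from end to end. Let $\pi(x,x')$ be the fraction of pair $x$ that first traverses child $x'$.

A demand of $W^i$ on pair $x$ alone has $\mathrm{OPT}\le1$, while child $x$ has only $W^{i-1}$ links at the midpoint. Safety therefore gives $\pi(x,x)\le\rho/W\le1/2$.

If $x_i=x'\ne x$, pair $x$ is active with probability at least $1/4$ over $z_i$. A traversal of $Y_{i-1}$ uses $2^{i-1}$ of its $(2W)^{i-1}$ level-0 branches. It therefore uses $Y_0$ with probability $W^{-(i-1)}$ over $x_{i-1},\dots,x_1$, and these indices do not affect the level-$i$ demands. As an active pair has demand $W^{i-1}$, level $i$ contributes at least
$$\sum_x\sum_{x'\ne x}\frac1{2W}\cdot\frac14\,\pi(x,x')\ge\frac18.$$
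Summing over the levels gives expected MLU at least $k/8$. ∎

### D.2 Proof of Theorem 6

Let $x_e$ be the fraction of the demand between the ends of $e$ that is sent on $e$. Every other tunnel for this pair has at least $2k+1$ links. Counting total load,
$$\sum_e\big(x_e+(2k+1)(1-x_e)\big)\le(2k+1-\varepsilon)m,$$
so $\sum_ex_e\ge\varepsilon m/(2k)$.

Let $\lambda_e$ be the maximum flow between the ends of $e$. Safety for this pair alone gives $x_e\le\rho/\lambda_e$. The effective resistance across $e$ is at least $1/\lambda_e$, and these resistances sum to $n-1$ by Foster's theorem. Thus $\sum_ex_e\le\rho n$. ∎

### D.3 Proof of Theorem 7

Fix an integer $L\ge2$. Put $\kappa=\lceil9L^2/\delta\rceil$, choose a prime $q\in[\kappa L,2\kappa L]$, and let $M=q^\kappa$.

By the Erdős–Sachs bound [26] and a bipartite double cover, there is a connected $q^2$-regular bipartite graph $X$ with girth greater than $L^2$ and $N\le q^{4L^2}$ nodes. Properly color its edges with the elements of $\mathbb F_q^2$.

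For each of the $M$ polynomials $f$ over $\mathbb F_q$ of degree less than $\kappa$, let $X_f$ consist of the edges whose colors lie on the graph of $f$. Then:

- each $X_f$ is $q$-regular;
- each edge of $X$ belongs to $M/q$ of the graphs $X_f$;
- for $f\ne g$, the graph $X_f\cap X_g$ has maximum degree less than $\kappa$.

**Network.** Take the nodes of $X$ as *core* nodes. For each $f$, add a separate copy of $X_f$ with unit-capacity links. Join each node of the copy to the corresponding core node by an *access link* of capacity $\kappa$. For each $f$ and each core node $u$ on the left side of $X$, attach a leaf $u^f$ to $u$ by a link of capacity $M$. We have $MN\le n\le3MN$ and $MN\le m\le qMN$.

For each edge $uv\in X_f$ with $u$ on the left, the pair $(uv,f)$ sends from $u^f$ to the core node $v$. There are $MNq/2$ such pairs, and equally many unit links.

**Demands.** The matrix $D^*$ gives each of these pairs demand $\kappa/q$. For a polynomial $g$, the matrix $D^g$ gives demand 1 to each pair $(uv,f)$ with $f\ne g$ and $uv\in X_g$. Draw $D^*$ with probability $1/2$, and otherwise draw a uniform $D^g$.

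Routing each pair $(uv,f)$ over the link $uv$ of copy $f$ gives MLU at most 1 on all these matrices.

**Safe routings.** Let $R$ be $\rho$-safe for $\rho=m^{1-\delta}$. Since $M^\delta\ge q^{9L^2}\ge2\kappa q^2N^2$,
$$\rho\le qMN\cdot M^{-\delta}\le\frac{M}{2\kappa qN}.$$
A demand of $M/q$ on the pair $(uv,f)$ alone has $\mathrm{OPT}\le1$: send one unit through each copy containing $uv$. Hence $R$ puts at most a fraction $\rho\kappa q/M\le1/(2N)$ of this pair on any access link. At least half of the pair's traffic therefore avoids copy $f$.

Call a tunnel *long* if it uses at least $L^2$ unit links, and *short* otherwise. Averaging over the pairs, let $\theta_1$ be the fraction sent on long tunnels. Let $\theta_2$ be the fraction sent on short tunnels that avoid the pair's own copy. Then $\theta_1+\theta_2\ge1/2$.

Averaging the load over the unit links gives
$$\mathcal L(R,D^*)\ge\theta_1L^2\kappa/q\ge\theta_1L/2.$$

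A short tunnel of $(uv,f)$ projects to a $u$–$v$ walk in $X$ with fewer than $L^2$ edges. By the girth bound, this walk contains $uv$. If the tunnel avoids copy $f$, it therefore uses the link $uv$ in some copy $g\ne f$. It then uses at least two access links of copy $g$, and its pair is active in $D^g$.

Sum, over all $g$, the load that $D^g$ places on the access links of copy $g$. The result is at least $\theta_2MNq$. The access links of one copy have total capacity $N\kappa$, so
$$\frac1M\sum_g\mathcal L(R,D^g)\ge\theta_2q/\kappa\ge\theta_2L.$$
The expected MLU is thus at least $\theta_1L/4+\theta_2L/2\ge L/8$.

Finally, $L\le\kappa\le\log n$, so $q\le2\log^2n$ and $m=O(n\log^2n)$. Also,
$$\log n=O(\kappa\log q)=O(\delta^{-1}L^2\log\log n).$$
Hence $L=\Omega\big(\sqrt{\delta\log n/\log\log n}\big)$. ∎
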